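# Set Covering Matrices Are Almost Incompressible Unless NP ⊆ coNP/poly

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algorithms for set covering shrink the problem by fixing variables and trading rows for cuts. We determine how much shrinking a polynomial-time procedure can guarantee, when its output may be any string that determines whether a given bound can be met. The lower bounds on output length assume NP ⊄ coNP/poly.

For an $m\times n$ matrix with $m$ and $n$ polynomially related, no deterministic procedure always saves $(m+n)^{1+\delta}$ of the $mn$ bits, for any $\delta>0$. Sorting already saves a number of bits of order $(m+n)\log(m+n)$. With at most $d$ ones per row, no deterministic procedure always gets down to $\binom nd-n^{d-1+\delta}$ bits. For randomized procedures with error $\eta$, both bounds hold with the leading term multiplied by $1-H_2(\eta)$.

Now let $d\ge2$ be fixed and let the cover sought have at most $k$ columns. The best length attainable with bounded error is $\Theta(k^d\log k)$ for polynomially bounded costs and $\Theta(k^d)$ for unit costs. Hence the weighted problem has no kernel with $O(k)$ columns and $O(k)$-bit costs. Finally, unless P = NP, the best polynomial-time variable fixing for unit costs leaves $\Theta(k^{d-1})$ columns in the worst case.

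## Contents

1. Introduction
2. Disjunctions With a Hidden Term
3. Problems With Arbitrary Rows
4. Problems With Short Rows
5. Problems With Small Covers
6. Small Covers and Unit Costs
7. Fixing Variables

## 1. Introduction

Let $A$ be an $m\times n$ matrix of zeros and ones, $e$ a vector of ones, and $c$ a vector of positive integers. The set covering problem is

$$(SC)\qquad \min\{cx\mid Ax\ge e,\ x\in\{0,1\}^n\}.$$

We identify rows and covers with their supports. A cover is *prime* if it is minimal under inclusion. An *instance* asks whether some cover costs at most a given $z$. With $z$ one less than the value of the incumbent, this asks whether the incumbent can be improved. Logarithms are binary, $H_2$ is the binary entropy function, and $\rho(\eta)=1-H_2(\eta)$.

Balas [3] solves (SC) by repeatedly turning it into another set covering problem. His conditional bounds yield disjunctions, from which he derives new rows and fixes variables. He found the fixing unexpectedly effective: in one run 413 columns fell to 108. We ask what such transformations, or any others, can guarantee in polynomial time.

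A *reduction with error* $\eta<1/2$ is a randomized polynomial-time algorithm together with an arbitrary set $L$ of strings. On each instance, with probability at least $1-\eta$, the output lies in $L$ exactly when the answer is yes. Deterministic reductions have $\eta=0$. A bound on the output length must hold on every run, for all sufficiently large values of the parameter in which it is stated.

Dell and van Melkebeek [4], building on Fortnow and Santhanam [10], excluded outputs of $O(n^{d-\varepsilon})$ bits for rows with at most $d$ ones, unless NP ⊆ coNP/poly. Their result also covers interactive protocols, which we do not treat. For deterministic reductions the hypothesis has since been weakened to NP ≠ coNP [17]. These bounds leave a factor $n^{\varepsilon}$ undecided. They therefore say nothing about the question, surveyed in [8], whether the number of columns can be made linear in the size $k$ of the cover. For unit costs Abu-Khzam [1] obtained $O(k^{d-1})$ columns. Sheng and Xiao [13] recently obtained $O(k\log^3k)$ by a randomized re-encoding. The weighted problem is studied in [7].

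The closest earlier work is [18]. Assuming NP ⊄ coNP/poly, it rules out deterministic reductions of Feedback Vertex Set to $o(k^2\log k)$ bits, and deterministic subgraph kernels with $o(k^2)$ vertices. We have seen its statements but not its proofs, and we claim no priority for the deterministic case of Theorem 2.1. Our bounds concern set covering, include the leading constant in sections 3 and 4, and allow two-sided error.

In section 2 we show that a reduction cannot forget which terms a disjunction has. The proof combines the recovery of a unique witness from excluded values, as in Sivakumar [14], with the use of statistical zero knowledge against compression, due to Drucker [5]. Sections 3 and 4 deduce that almost no bits of a set covering matrix can be saved. Section 5 finds the optimal length in terms of $k$ and excludes a linear number of columns for the weighted problem. Section 6 gives a new reduction that saves a factor $\log k$ for unit costs. Section 7 shows that the bound of [1] is optimal for variable fixing. We do not settle whether $O(k)$ columns suffice for unit costs and $d\ge3$.

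## 2. Disjunctions With a Hidden Term

For each $s$ fix an integer $\ell=O(\log s)$ and a nonempty set $\Omega\subseteq\{0,1\}^\ell$ of *addresses*, and put $M=|\Omega|$. Let $\varphi$ be a Boolean circuit of fan-in two with $p$ inputs and at most $s$ gates, inputs included. Let $h:\{0,1\}^p\to\{0,1\}^\ell$ be affine over GF(2). A *table* $T\in\{0,1\}^\Omega$ specifies the disjunction

$$(1)\qquad \bigvee_{b\in\Omega:\ T_b=1}\big(\text{some } y \text{ has } \varphi(y)=1 \text{ and } h(y)=b\big).$$

If $\varphi$ has just one solution, at most one bit of $T$ matters. We show that a reduction must nevertheless keep nearly all of them. We use two published facts.

*Isolation* [16]. There is a randomized polynomial-time map on circuits that keeps unsatisfiable circuits unsatisfiable. It turns a satisfiable circuit with $p$ inputs into one with exactly one solution, with probability at least a constant times $1/p$.

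*Entropy approximation.* Let $X$ be the output of a given circuit on a uniform input, and let $a$ be an integer. The promise problem of distinguishing $H(X)>a+1$ from $H(X)<a-1$ has statistical zero-knowledge proofs [12]. Hence it and its complement lie in AM [2], [9], and so in NP/poly. By certifying an upper and a lower bound for $O(r)$ independent copies of $X$, we obtain a nondeterministic procedure with the following properties. It has an accepting path, and every accepting path returns $H(X)$ to within $1/r$. Its running time and advice are polynomial in $r$ and the circuit size.

**Theorem 2.1.** Let $0\le\eta=\eta(s)\le1/2$. Let $R$ be a randomized algorithm with time and advice polynomial in $s$, and let $L$ be a set of strings. Suppose that for all large $s$ and all $\varphi,h$:

(i) the output $R(\varphi,h,T)$ always has at most $\rho(\eta)M-2$ bits;

(ii) for uniformly random $T$, with probability at least $1-\eta$, the output lies in $L$ exactly when (1) is true.

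Then NP ⊆ coNP/poly.

*Proof.* Fix $\varphi$ and $h$, let $T$ be uniform, and put $Y=R(\varphi,h,T)$. The bits of $T$ are independent, so

$$\sum_{b\in\Omega}I(T_b;Y)\le I(T;Y)\le H(Y)\le\rho(\eta)M-1 .$$

Thus some $b$ has $I(T_b;Y)\le\rho(\eta)-1/M$.

Let EXCLUDE be the procedure that estimates every $H(T_b,Y)$ to within $1/(3M)$ and returns an address $b$ with the largest estimate. Since $I(T_b;Y)=1+H(Y)-H(T_b,Y)$, the address returned satisfies

$$(2)\qquad I(T_b;Y)\le\rho(\eta)-\frac1{3M}.$$

Suppose $\varphi$ has exactly one solution $y^*$, and $b^*=h(y^*)\in\Omega$. Then the truth value of (1) is $T_{b^*}$. By (ii) and Fano's inequality, $I(T_{b^*};Y)\ge\rho(\eta)$, so by (2) EXCLUDE never returns $h(y^*)$. The same holds trivially if $h(y^*)\notin\Omega$.

The following nondeterministic procedure keeps a list $P$ of prefixes of length $j$.

**REFUTE**

*Step 0.* Let $P$ consist of the empty string, and set $j=0$.

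*Step 1.* If $j=p$, go to 3. Otherwise replace each member of $P$ by its two extensions and set $j\leftarrow j+1$.

*Step 2.* If $|P|\le4^\ell$, go to 1. Otherwise guess an affine $h$ depending only on the first $j$ inputs, and check that $h(P)=\{0,1\}^\ell$. Obtain $b$ from EXCLUDE, delete the members of $P$ that $h$ maps to $b$, and repeat 2.

*Step 3.* Accept if no member of $P$ satisfies $\varphi$.

A suitable $h$ exists in Step 2. A random affine map takes pairwise independent uniform values, so by Chebyshev's inequality it misses a given value on $P$ with probability at most $2^\ell/|P|$. It therefore misses some value with probability at most $4^\ell/|P|<1$.

Each deletion removes at least one prefix, and always $|P|\le2\cdot4^\ell$. So REFUTE takes polynomial time. If $\varphi$ is unsatisfiable, some path accepts. If $\varphi$ has exactly one solution, its prefix is never deleted, and no path accepts.

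Given an arbitrary circuit, apply isolation polynomially many times. By a union bound, one choice of the coins produces at least one uniquely satisfiable circuit from every satisfiable circuit of the given size. Take these coins as advice, and accept if REFUTE accepts all the circuits produced. This puts unsatisfiability in NP/poly. Q.E.D.

**Remark 2.1.** If $R$ is deterministic and always correct, entropy approximation is not needed, and saving a single bit suffices. EXCLUDE guesses two tables with the same output and returns an address at which they differ.

## 3. Problems With Arbitrary Rows

To express (1) as a set covering problem we use a standard device [11].

**Lemma 3.1.** From a circuit with $g$ gates, one of which signals acceptance, one can construct in polynomial time $O(g)$ *control rows*, each with two ones, on $O(g)$ *control columns*, and an integer $\kappa=O(g)$, such that:

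(a) each gate has its own column, and every cover of these rows has at least $\kappa$ columns;

(b) in a cover with exactly $\kappa$ columns, called *tight*, the gate columns chosen are the gates with value 1 on some accepted input;

(c) every accepted input arises from a tight cover.

*Proof.* Write the gate equations and acceptance as clauses with three literals, repetitions allowed. Give each variable two literal columns joined by a row. Give each clause a triangle of rows on three new columns, and join each of these columns by a row to its literal. A cover needs one column per variable and two per clause. With no more than that, the column omitted from each triangle points to a chosen literal. Conversely, a satisfying assignment gives such a cover. The column of a gate is its positive literal. Q.E.D.

We write $[\,\cdot\,]$ for the truth value of a condition.

**Theorem 3.2.** Fix $\delta>0$, $0\le\eta<1/2$, $\gamma\ge1$, and a function $m=m(n)$ with $n^{1/\gamma}\le m\le n^\gamma$. Unless NP ⊆ coNP/poly, the unit-cost instances with $m$ rows and $n$ columns have no reduction with error $\eta$ to

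$$\rho(\eta)\,mn-(m+n)^{1+\delta}\quad\text{bits}.$$

*Proof.* Take $n=s^a$, with a constant $a$ so large that $m$, $n$ and $n^\delta$ are all at least $2s^2$. Put $m'=m-s^2$ and $n'=n-s^2$. The addresses are the pairs $(i,j)$ with $0\le i<m'$ and $0\le j<n'$, written in binary.

Form a circuit that accepts $y$ when $\varphi(y)=1$ and $h(y)=(i,j)$ is an address. For each bit position $t$ and each $v\in\{0,1\}$, include the gates

$$\alpha_{t,v}=[i_t\ne v],\qquad \beta_{t,v}=[j_t\ne v].$$

Apply Lemma 3.1. Add $n'$ *data columns* and the following rows:

- one row consisting of all data columns;
- for each $t,v$, a row consisting of $\beta_{t,v}$ and the data columns $j'$ with $j'_t=v$;
- for each $i'<m'$, a row consisting of the columns $\alpha_{t,i'_t}$ for all $t$, and the data columns $j'$ with $T_{i'j'}=1$.

Set $z=\kappa+1$. A cover with at most $z$ columns is tight on the control rows and has exactly one data column. Let $(i,j)$ be the address given by its control part. The rows of the second kind are covered exactly when the data column is $j$. The control part covers every row of the third kind except row $i$, and column $j$ covers row $i$ exactly when $T_{ij}=1$. Hence the answer is yes exactly when (1) holds.

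The circuit has $s(\log s)^{O(1)}$ gates. For large $s$ the matrix can thus be padded to size $m\times n$ with repeated rows and zero columns. Finally,

$$\rho(\eta)M-2\ \ge\ \rho(\eta)mn-(m+n)s^2-2\ \ge\ \rho(\eta)mn-(m+n)^{1+\delta}.$$

The supposed reduction, composed with this construction, satisfies the conditions of Theorem 2.1. Q.E.D.

**Remark 3.1.** For $\eta=0$ the exponent $1+\delta$ cannot be replaced by 1. The order of the rows is irrelevant, and the rank of the sorted list among all multisets of $m$ rows takes $mn-m\log m+O(m)$ bits. With unit costs the same applies to the columns. Thus no deterministic reduction improves on the saving from sorting by a fixed power of $n$.

## 4. Problems With Short Rows

From now on $d\ge2$ is fixed and every row has at most $d$ ones. For $d=2$ this is vertex cover. Listing which rows occur describes a unit-cost instance in $\binom nd+O(n^{d-1})$ bits.

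**Remark 4.1.** Costs can be removed by *replication*. Replace column $j$ by $c_j$ copies of cost 1, and replace each row by all rows obtained by choosing one copy of each of its columns. A set covers all of these rows exactly when it contains every copy of some column of the original row. The optimum and the row lengths are unchanged.

**Theorem 4.1.** Fix $\delta>0$ and $0\le\eta<1/2$. Unless NP ⊆ coNP/poly, the unit-cost instances with $n$ columns and at most $d$ ones per row have no reduction with error $\eta$ to

$$\rho(\eta)\binom nd-n^{d-1+\delta}\quad\text{bits}.$$

*Proof.* Take $n=s^a$, with a constant $a$ such that $n$ and $n^\delta$ are at least $2s^2$. Let $X$ be a set of $n'=n-s^2$ data columns, numbered in binary. The addresses are the $d$-subsets of $X$, written as increasing tuples.

A *subcube* is a subset of $X$ obtained by prescribing at most $d$ bits. There are $O(\log^dn)$ subcubes. If $U$ is a $d$-subset and $j\notin U$, some subcube contains $j$ and misses $U$: for each member of $U$, prescribe one bit in which $j$ differs from it.

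The circuit accepts $y$ when $\varphi(y)=1$ and $h(y)=U$ is an address. For each subcube $Q$ it has a gate $w_Q=[Q\cap U\ne\emptyset]$. To its control rows add

- the rows $\{w_Q,j\}$ for all $Q$ and all $j\in Q$;
- the row $U'$ for each address $U'$ with $T_{U'}=0$.

Data columns cost 1, and control columns cost $\lambda=\lceil\log^2n\rceil$. Set $z=\lambda\kappa+n'-d$.

Call $T$ *good* if every $\lambda$-subset of $X$ contains a row. A uniform table fails to be good with probability at most

$$\xi=n^\lambda\,2^{-\binom\lambda d},$$

which decreases faster than every power of $n$.

Let $T$ be good. Then every cover has more than $n'-\lambda$ data columns, so a cover of cost at most $z$ is tight on the control rows. If its address is $U$, the rows of the first kind require exactly the columns of $X\setminus U$. These exhaust the budget, and they cover every $d$-subset of $X$ except $U$. So for good $T$ the answer is yes exactly when (1) holds.

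After replication there are at most $s^2$ control columns for large $s$, and we pad to $n$ columns. The supposed reduction now satisfies condition (ii) of Theorem 2.1 with error $\eta+\xi$. We have

$$\rho(\eta+\xi)\ge\rho(\eta)-H_2(\xi),\qquad H_2(\xi)M\to0,\qquad M\ge\binom nd-s^2n^{d-1}.$$

Since $n^{d-1+\delta}\ge2s^2n^{d-1}$, condition (i) holds too. Q.E.D.

## 5. Problems With Small Covers

A *$k$-instance* asks for a cover with at most $k$ columns and cost at most $z$. For unit costs we take $z=k$.

Suppose $k+1$ rows contain a set $W$ and are pairwise disjoint outside it. Then every cover with at most $k$ columns satisfies

$$(3)\qquad \sum_{j\in W}x_j\ge1 .$$

This is the cut of [3, Theorem 3.1] for unit costs and the zero dual vector. It is also the familiar rule based on the sunflower lemma [6]. We record its effect in the form needed below.

**Lemma 5.1.** In polynomial time one can either answer a $k$-instance negatively, or strengthen its rows, without changing the covers with at most $k$ columns, so that:

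(a) there are $O(k^{d-1})$ rows with fewer than $d$ ones;

(b) the other rows are the sets $U\cup\{j\}$ with $U\in\mathcal U$ and $j\in L_U$, where $\mathcal U$ is a family of $O(k^{d-1})$ sets of size $d-1$ and each *list* $L_U$ has at most $k$ members.

*Proof.* For each $i\le d$ grow a tree with root $\emptyset$. At a node $W$ with $|W|<i$, choose greedily a maximal family of rows of length $i$ that contain $W$ and are pairwise disjoint outside it.

If the family has more than $k$ members, replace them by the cut (3) and start again. If in that case $W$ is empty, the answer is no. Each restart lowers the number of rows.

Otherwise give $W$ the children $W\cup\{j\}$, where $j\notin W$ lies in a member of the family. There are at most $dk$ children, and by maximality every row of length $i$ containing $W$ contains one of them.

At the end there are at most $(dk)^i$ rows of length $i$. Let $\mathcal U$ be level $d-1$ of the tree for $i=d$. Q.E.D.

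**Theorem 5.2.** Fix $\gamma\ge2$ and $0\le\eta<1/2$. The $k$-instances with costs at most $k^\gamma$ have a deterministic reduction to $O(k^d\log k)$ bits. There is an $\varepsilon>0$ such that, unless NP ⊆ coNP/poly, they have no reduction with error $\eta$ to $\varepsilon k^d\log k$ bits. This remains true for instances in which every cover of cost at most $z$ has at most $k$ columns.

*Proof.* The upper bound is standard. After Lemma 5.1 and the removal of unused columns, there are $O(k^d)$ rows and columns. Each row and each cost takes $O(\log k)$ bits.

For the lower bound let $q$ be a power of two with $s\le q<2s$, and put $K=q^2$. The addresses are the tuples $(U,a,b,t)$ with

$$U\in\{1,\dots,K\}^{d-1},\qquad 1\le a,b\le q,\qquad 1\le t\le\log q .$$

Thus $M=\frac12K^d\log K$. We read $T$ as a function $F$ whose value $F(U,a,b)\in\{0,1\}^{\log q}$ has $t$-th bit $T_{(U,a,b,t)}$.

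The circuit has inputs $y$ and $v\in\{0,1\}^{\log q}$. It accepts when $\varphi(y)=1$, $h(y)=(U,a,b,t)$ is an address, and $v_t=1$. It includes the gates

$$\omega_{i,u}=[U_i\ne u],\qquad \sigma_{a',b'}=[(a,b)\ne(a',b')],\qquad \tau_{a',v'}=[(a,v)\ne(a',v')]$$

for all values of the subscripts. A decoder with $K$ outputs takes $O(K)$ gates, so $\kappa=O(K)$.

Introduce a data column $(a',b',v')$ for all $a',b',v'$. For all values of the primed indices add the rows

$$(4)\qquad \{\omega_{1,U'_1},\dots,\omega_{d-1,U'_{d-1}},\ (a',b',F(U',a',b'))\},$$

$$(5)\qquad \{\sigma_{a',b'},\ (a',b'',v')\}\quad\text{with } b''\ne b',$$

$$(6)\qquad \{\tau_{a',v'},\ (a',b',v')\}.$$

Data columns cost 1 and control columns cost $2K$. Put

$$D=(K-q)+q(q-1)+1,\qquad z=2K\kappa+D,\qquad k=\kappa+D .$$

Since $K\le D<2K$, we have $k=\Theta(K)$. A cover of cost at most $z$ is tight on the control rows and has at most $D$ data columns, hence at most $k$ columns in all.

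Fix a tight control part, with values $U,a,b,t,v$. Each of the rows (4)–(6) has exactly one data column, so the data columns needed are determined:

- For each of the $K-q$ pairs $(a',b')$ with $a'\ne a$, one column is needed, by (4).
- For each of the $q-1$ pairs $(a,b')$ with $b'\ne b$, all $q$ columns are needed, by (5).
- For the pair $(a,b)$, the columns $(a,b,F(U,a,b))$ and $(a,b,v)$ are needed, by (4) and (6).

The total is $D$ if $v=F(U,a,b)$, and $D+1$ otherwise. Since the circuit requires $v_t=1$, the answer is yes exactly when (1) holds. As $M=\Theta(k^d\log k)$, Theorem 2.1 applies for small enough $\varepsilon$. Q.E.D.

**Corollary 5.2.1.** For every $d\ge2$ and $\eta<1/2$ there is an $\varepsilon'>0$ with the following property. Unless NP ⊆ coNP/poly, no reduction with error $\eta$ maps the instances of Theorem 5.2 to set covering instances with at most $d$ ones per row, costs and bounds of $O(k)$ bits each, and at most

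$$\varepsilon'k(\log k)^{1/d}$$

columns. In particular, $O(k)$ columns cannot be guaranteed.

*Proof.* Such an instance with $N$ columns can be written in $(N+1)^d+O((N+1)k)$ bits. For the stated $N$ the second term is $o(k^d\log k)$. Q.E.D.

## 6. Small Covers and Unit Costs

In the last construction, omitting $d-1$ control columns forces a list of $K$ data columns. With unit costs an optimal cover would buy one of the omitted columns instead, unless most of the list were needed for other reasons. Those other reasons give a short description of the list.

We need not find this description. It suffices to send a hash value long enough to identify it, as in Slepian–Wolf coding [15].

**Theorem 6.1.** Fix $0<\eta<1/2$. The unit-cost $k$-instances have a reduction with error $\eta$ to $O(k^d)$ bits. Unless NP ⊆ coNP/poly, they have none to $o(k^d)$ bits.

*Proof.* The lower bound follows from the proof of Theorem 4.1, whose instances have $n/3\le z\le n$.

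For the upper bound we may take $k$ large, since bounded $k$ can be handled by enumeration. Apply Lemma 5.1 and remove unused columns, leaving $n=O(k^d)$ of them. Put

$$\lambda=\lceil\log(n+|\mathcal U|+2)\rceil=O(\log k),\qquad r=\lfloor k/\lambda\rfloor\ge\lambda .$$

There are at most $2^k$ ways to choose at most $r$ columns, and at most $2^k$ ways to choose at most $r$ members of $\mathcal U$. A set of at most $k$ columns has a canonical code of $k\lambda$ bits.

**ENCODE**

*Step 1.* Write down $k$, $n$, $\mathcal U$ and the rows with fewer than $d$ ones.

*Step 2.* Sample each $U\in\mathcal U$ independently with probability $1/\lambda$, and write down the sampled lists. If more than $2|\mathcal U|/(\eta\lambda)$ are sampled, output a fixed string instead and stop.

*Step 3.* Choose a random binary Toeplitz matrix with $k\lceil\log16d\rceil$ rows and $k\lambda$ columns. Write it down, together with its product over GF(2) with the code of each $L_U$, the *fingerprint* of $L_U$.

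The output has $O(k^d)$ bits. Step 2 stops with probability at most $\eta/2$. Two distinct sets have the same fingerprint with probability at most $(16d)^{-k}$.

The set $L$ is defined by a decoder, whose running time is immaterial. Suppose the lists of the members of $\mathcal K\subseteq\mathcal U$ are known, and let $\mathcal E\subseteq\mathcal U$. Let $P(\mathcal K,\mathcal E)$ be the problem with the following rows:

- the rows with fewer than $d$ ones;
- the rows $U\cup\{j\}$ with $U\in\mathcal K$ and $j\in L_U$;
- the row $U$ for each $U\in\mathcal U\setminus(\mathcal K\cup\mathcal E)$.

Call a set of at most $k$ columns *near* $W$ if at most $r$ of its members lie outside $W$. To *recognize* a list in a family means to find a member of the family with its fingerprint, and to adopt that member as the list.

**DECODE**

*Step 1.* Let $\mathcal C_1$ consist of the sets near some $W$, where $W$ is a union of at most $r$ sampled lists and $|W|\le k$. Let $\mathcal K_1$ consist of the $U$ whose lists are recognized in $\mathcal C_1$.

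*Step 2.* Let $\mathcal C_2$ consist of the sets near a prime cover, with at most $k$ columns, of some $P(\mathcal K_1,\mathcal E)$ with $|\mathcal E|\le r$. Let $\mathcal K_2$ consist of the $U$ whose lists are recognized in $\mathcal C_1\cup\mathcal C_2$.

*Step 3.* Accept if $P(\mathcal K_2,\emptyset)$ has a cover with at most $k$ columns.

Consider first the ideal decoder, which recognizes a list only when the list itself belongs to the family. Its families do not depend on the Toeplitz matrix. Branching on uncovered rows shows that a problem has at most $d^k$ prime covers with at most $k$ columns. Hence

$$|\mathcal C_1|\le8^k,\qquad|\mathcal C_2|\le(8d)^k .$$

The probability that some list shares its fingerprint with a different member of these families is at most $2|\mathcal U|2^{-k}=o(1)$. Outside this event the actual decoder behaves as the ideal one, so it suffices to analyze the latter.

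Every cover of $P(\mathcal K_2,\emptyset)$ covers the instance. Thus the ideal decoder never accepts wrongly.

Now let $S$ be an optimal cover, with $|S|\le k$. Call $U$ *active* if $U\cap S=\emptyset$, in which case $L_U\subseteq S$. Go through the active sets in a fixed order, starting with $W=\emptyset$. Call $U$ *exceptional* if $|L_U\setminus W|>r$ at its turn. If $U$ is exceptional and sampled, add $L_U$ to $W$.

Each addition brings more than $k/\lambda$ new columns of $S$, so there are fewer than $\lambda$ additions. Whether $U$ is exceptional does not depend on whether $U$ is sampled. Therefore the expected number of exceptional sets is less than $\lambda^2$. By Markov's inequality there are at most $r$ of them, with probability $1-o(1)$. Assume this is so.

The list of every other active set belongs to $\mathcal C_1$. So the family $\mathcal E$ of active sets outside $\mathcal K_1$ has at most $r$ members. The set $S$ covers $P(\mathcal K_1,\mathcal E)$; let $S'\subseteq S$ be a prime cover of that problem.

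Adding to $S'$ one column from each member of $\mathcal E$ gives a cover of the instance. Since $S$ is optimal and all costs are 1, it follows that $|S\setminus S'|\le r$. Thus every active list is near $S'$, and every active set is in $\mathcal K_2$. Then $S$ covers $P(\mathcal K_2,\emptyset)$, and the decoder accepts. The total error is at most $\eta/2+o(1)$. Q.E.D.

**Remark 6.1.** Theorem 6.1 explains why Corollary 5.2.1 uses costs. For unit costs, no lower bound on output length that applies to randomized reductions can exclude $O(k)$ columns.

## 7. Fixing Variables

We return to the operation that proved so effective in [3]. A *core* of a unit-cost $k$-instance is a set $J$ of columns such that, if some cover has at most $k$ columns, one such cover lies within $J$.

Any sequence of valid cuts and answer-preserving fixings of variables produces a core. It consists of the free columns and the at most $k$ columns fixed at 1.

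**Theorem 7.1.** A core with $O(k^{d-1})$ columns can be found in polynomial time. There is an $\varepsilon>0$ such that, unless P = NP, no deterministic polynomial-time algorithm finds a core with at most $\varepsilon k^{d-1}$ columns for all large $k$.

*Proof.* The first statement is essentially that of [1], and we recall its crown argument. Apply Lemma 5.1. Let $J_0$ consist of the columns in members of $\mathcal U$ or in rows with fewer than $d$ ones, and let $V$ be the set of remaining columns.

Join each $U\in\mathcal U$ to the columns of $L_U\cap V$, and take a maximum matching. Let $V'$ consist of the columns of $V$ reachable by alternating paths from unmatched columns of $V$, the latter included. Every $U$ adjacent to $V'$ is matched into $V'$, and a cover that misses such a $U$ contains its mate.

We may therefore remove $V'$ from a cover and add one column of each such $U$ that it misses, without increasing its size. So $J_0\cup(V\setminus V')$ is a core. It has $O(k^{d-1})$ columns, since all of $V\setminus V'$ is matched.

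For the second statement, let $\varphi$ have $s$ gates, and let $K$ be a power of two with $s\le K<2s$. Suppose we are given $K^{d-1}$ prefixes $\pi_U$ of inputs to $\varphi$, indexed by $U\in\{1,\dots,K\}^{d-1}$.

Form a circuit with inputs $y$ and $U$ that accepts when $\varphi(y)=1$. Include the gates $\omega_{i,u}=[U_i\ne u]$ and $\theta_{t,v}=[y_t=v]$. For each $U'$ introduce a data column $j_{U'}$, put $W_{U'}=\{\omega_{1,U'_1},\dots,\omega_{d-1,U'_{d-1}}\}$, and add the rows

$$W_{U'}\cup\{j_{U'}\},\qquad W_{U'}\cup\{\theta_{t,\pi_{U'}(t)}\}\quad\text{for each position } t \text{ of } \pi_{U'} .$$

Give control columns cost 2 and data columns cost 1. Set $k=2\kappa+1=\Theta(K)$, and replicate.

A cover of cost at most $k$ is tight on the control rows. It selects an index $U$ and a solution of $\varphi$ extending $\pi_U$, and it contains $j_U$. Conversely, every such index and solution give a cover of cost $k$.

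For small $\varepsilon$ the core has fewer than $K^{d-1}$ columns, so it omits some $j_U$. If any of the given prefixes extends to a solution, then so does one other than $\pi_U$. We can thus discard one of any $K^{d-1}$ prefixes and keep at least one extendable prefix whenever there was one.

Start from the empty prefix, extend the list one bit at a time, and prune it in this way after each extension. The list never has more than $2K^{d-1}$ members. At the end it contains a solution of $\varphi$ if there is one. Hence P = NP. Q.E.D.

For $d\ge3$, then, the near-linear number of columns obtained in [13] cannot be reached by cuts and variable fixing unless P = NP.
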